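\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\setlist{nosep}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\tr}{\operatorname{tr}}

\title{Output Separation Determines the Randomized Rank\\ and Memory of Softmax Attention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How far can one given attention head be compressed? Bounds in terms of dimension and logit size are attained by worst-case heads and can be far from the truth on others. We answer the question for randomized compression of every attention matrix $A$. Let $\nu_\eps(A)$ be the largest number of outputs that bounded values can place so that each is at distance at least $\eps$ from the span of the others. The least rank $\bar r_\eps(A)$ of a random matrix that reproduces each bounded-value output to mean error $\eps$ satisfies
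\[
\tfrac12\,\nu_{2\eps}(A)\le \bar r_\eps(A)\le 2\,\nu_{\eps/2}(A).
\]
Nothing is assumed about head dimension, temperature, context length, or mask. Up to absolute constants in size and tolerance, $\nu_\eps(A)$ is also the number of keys that a cache with refitted values must retain, and $h\sum_{l\ge0}\nu_{2^l\eps}(A)$ is the number of bits needed by the best encoding of $h$-dimensional values. Hence, whenever any method stores the values in $b$ bits, a cache with $O(b/h)$ of the original keys achieves the same order of error. A polynomial-time local search returns the cache together with a matching lower certificate. Deterministic approximation rank obeys no such law: it can be linear in the context length while all three costs stay bounded.
\end{abstract}

\section{Introduction}
An attention head applies a row-stochastic matrix $A$ to a list of values. Low-rank attention, random features, token eviction, and quantization all try to keep the outputs while storing less. To judge any of them on a given head, one needs to know the least that must be stored for that head.

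Sui, Zhang, and Tang~\cite{sui} study this problem through $r_\eps(A)$, the least rank of a fixed matrix that preserves all bounded-value outputs. They bound it by the dimension and size of the query--key interaction, with an exponent that is sharp in the worst case. They also identify what their theory leaves open. Their geometric profile does not determine the rank of an individual head, their lower and upper certificates need not meet, and their theorem excludes causal masks. The nearly tight bounds for attention coresets and streaming attention~\cite{liberty,streaming} are likewise tight over a class of heads.

We obtain a law for each head by allowing the approximation to be random, as Linformer~\cite{linformer}, Performer~\cite{performer}, and sampling methods do. This is also the right setting for memory, because deterministic rank can overstate memory by an unbounded factor.

The proof rests on one variational problem. Choose a set of queries and bounded values so that the outputs span as large a volume as possible, paying a factor $\eps$ for each query used. At a local optimum, no query can be profitably deleted, and this gives a lower bound against every method. No query can be profitably inserted either. We show that this second condition splits \emph{every} row of $A$ into a low-rank part, a negligible part, and a part that one common importance sample estimates well.

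Our contributions are:
\begin{enumerate}[leftmargin=1.6em]
\item \textbf{A rank law for every head.} The separation number $\nu_\eps(A)$ determines randomized rank within a factor of two in size and tolerance. The tolerance factor can be brought arbitrarily close to one.
\item \textbf{An instance-optimal cache.} A random subset of the original keys, with linearly refitted values, matches unrestricted randomized rank up to absolute constants.
\item \textbf{A memory law for every head.} The same invariant, summed over dyadic scales, determines the bit complexity of arbitrary encodings. No logarithmic factor is lost.
\item \textbf{Certificates that always match.} One polynomial-time search produces both a cache and a lower witness, and they agree up to absolute constants on every input.
\end{enumerate}

\section{Three output-preserving costs and the separation number}
\label{sec:costs}
Let $A\in\R^{m\times N}$ have rows $a_1,\ldots,a_m$. Rows index the queries that may be asked, and columns index tokens. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_1$ for the sum of absolute entries. A value matrix $V\in\R^{N\times h}$ is \emph{bounded} if its rows satisfy $|v_j|\le1$. Its \emph{outputs} are $o_i=a_iV$.

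The deterministic target of~\cite{sui} is
\[
r_\eps(A)=\min\{\rank B:\ \|a_i-b_i\|_1\le\eps\text{ for all }i\},
\]
where $b_i$ is row $i$ of $B$. We consider randomized schemes, whose estimates $\hat o_i$ must satisfy
\begin{equation}
\E\,|\hat o_i-a_iV|\le\eps\qquad\text{for every $i$ and every bounded $V$.}
\label{eq:mean}
\end{equation}
The random seed is independent of $V$ and $i$. There are three natural costs.
\begin{itemize}[leftmargin=1.5em]
\item The \emph{randomized rank} $\bar r_\eps(A)$ is the least $r$ such that \eqref{eq:mean} holds in all value dimensions with $\hat o_i=b_iV$, for a random matrix $B$ of rank at most $r$.
\item The \emph{cache size} $c_\eps(A)$ is defined in the same way with $B=AM$, where the random matrix $M\in\R^{N\times N}$ has at most $c$ nonzero rows. Such a scheme keeps $c$ keys and gives them the new values $MV$.
\item The \emph{memory} $b_{\eps,h}(A)$ is the least $b$ such that $V\in\R^{N\times h}$ can be encoded in $b$ bits from which estimates satisfying \eqref{eq:mean} are decoded. Encoder and decoder are arbitrary, and both know $A$ and the seed for free.
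\end{itemize}
Clearly $\bar r_\eps\le r_\eps$ and $\bar r_\eps\le c_\eps$.

Call a finite family of vectors \emph{$t$-separated} if each member is at distance at least $t$ from the linear span of the others. The \emph{separation number} is
\begin{equation}
\nu_t(A)=\max\{|I|:\ (a_iV)_{i\in I}\text{ is $t$-separated for some bounded }V\},
\label{eq:nu}
\end{equation}
where $V$ may have any dimension. Put $\Sigma_t(A)=\sum_{l\ge0}\nu_{2^lt}(A)$. The sum is finite because $\nu_t=0$ for $t>\max_i\|a_i\|_1$. Both quantities depend on $A$ alone, so they do not change under a change of query/key coordinates. Neither increases when rows or columns are deleted.

Write $\vol$ for the volume of the parallelepiped spanned by a family of vectors, with $\vol(\emptyset)=1$. By Gram--Schmidt, a $t$-separated family of size $k$ has volume at least $t^k$.

\begin{lemma}[Known values]
\label{lem:fixed}
For every bounded $V$ and $t>0$, all outputs lie within distance $t$ of the span of at most $\nu_t(A)$ of them.
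\end{lemma}
\begin{proof}
Choose $J$ maximizing $\vol((o_i)_{i\in J})/t^{|J|}$. Deleting an index does not increase this ratio, so the family is $t$-separated. Inserting an index does not increase it, so every output is within $t$ of the span.
\end{proof}

Thus rank $\nu_t$ suffices when $B$ may be tailored to the values. The difficulty is to do nearly as well without seeing them.

\section{Low rank and sampling are each insufficient}
\label{sec:gaps}
Neither of the two basic methods is optimal on all heads.

\begin{proposition}[Two obstructions]
\label{prop:gaps}
\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=1.8em]
\item For every $n\ge200$ there is a positive row-stochastic $n\times2n$ matrix with $r_{1/8}(A)>n/200$ and $c_{1/8}(A)\le80$.
\item Let $0<\eps<1$, and let $A$ be the uniform row on $N\ge\eps^{-2}$ tokens. Then $c_\eps(A)\le1$. A scheme that only reweights tokens, meaning that $M$ is diagonal, must keep at least $(1-\eps)^2/(4\eps^2)$ of them.
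\end{enumerate}
\end{proposition}

Appendix~\ref{app:gaps} gives the proofs, which use standard arguments. In (a), quantizing the 80 sampled values gives $b_{1/4,h}(A)=O(h)$. A large value of $r_\eps(A)$ therefore does not show that a head needs much memory.

\section{An instancewise law for rank and memory}
\label{sec:law}

\begin{theorem}[Separation law]
\label{thm:main}
For every real matrix $A$, every $\eps>0$, and every $h\ge1$,
\begin{equation}
\boxed{\begin{gathered}
\tfrac12\,\nu_{2\eps}(A)\ \le\ \bar r_\eps(A)\ \le\ 2\,\nu_{\eps/2}(A),\\[2pt]
\tfrac12\,\nu_{2\eps}(A)\ \le\ c_\eps(A)\ \le\ 20\,\nu_{\eps/4}(A),\\[2pt]
\tfrac h4\,\Sigma_{24\eps}(A)\ \le\ b_{\eps,h}(A)\ \le\ 10h\,\Sigma_{\eps/5}(A).
\end{gathered}}
\label{eq:main}
\end{equation}
Moreover $b_{\eps,h}(A)\ge h\,\nu_{6\eps}(A)$, and for every $\eta>0$,
\begin{equation}
\frac{\eta}{1+\eta}\,\nu_{(1+\eta)\eps}(A)\le\bar r_\eps(A)\le(2+\eta^{-2})\,\nu_{e^{-\eta}\eps}(A).
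\label{eq:fine}
\end{equation}
\end{theorem}

This section proves the statements about rank. Sections~\ref{sec:cache} and~\ref{sec:bits} treat cache size and memory.

For a set $I$ of $k$ rows, let $A_I$ be the corresponding submatrix and define
\begin{equation}
D(I)=\max_{V\text{ bounded}}\vol\bigl((a_iV)_{i\in I}\bigr)
=\max_{\Theta\in\R^{N\times k}\text{ bounded}}|\det(A_I\Theta)|,\qquad D(\emptyset)=1.
\label{eq:D}
\end{equation}
The two maxima agree because the values can be projected onto the span of these outputs. For $0<s\le t$, call $I$ \emph{$(s,t)$-stable} if $D(I)>0$ and
\begin{equation}
D(I)\ge s\,D(I\setminus\{i\})\quad(i\in I),\qquad
D(I\cup\{i\})\le t\,D(I)\quad(i\notin I).
\label{eq:stable}
\end{equation}
Every maximizer of $D(I)/t^{|I|}$ is $(t,t)$-stable. Since $D$ is continuous in the rows and vanishes when $|I|>N$, maximizers exist for any compact family of rows. Theorem~\ref{thm:main} and its proof therefore also cover infinite query sets such as balls.

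If the empty set is stable, then $\|a_i\|_1=D(\{i\})\le t$ for all $i$, and the zero estimate gives every upper bound below. In the constructions we assume $k\ge1$.

\begin{lemma}[Deletion]
\label{lem:delete}
If $I$ is $(s,t)$-stable and $\Theta$ attains $D(I)$, then the rows of $A_I\Theta$ are $s$-separated. In particular $|I|\le\nu_s(A)$.
\end{lemma}
\begin{proof}
Let $\delta_i$ be the distance from row $i$ to the span of the other rows. Those rows have volume at most $D(I\setminus\{i\})$. Hence $0<D(I)\le\delta_iD(I\setminus\{i\})$, and $\delta_i\ge s$.
\end{proof}

The next lemma is classical. Its first part is Lewis's change of density~\cite{lewis}, and its second is the determinant inequality used by Ball and Barthe~\cite{ball,barthe}.

\begin{lemma}[Optimal values]
\label{lem:lewis}
Let $D(I)>0$ and $k=|I|$. There are a maximizer $\Theta$ in \eqref{eq:D} with unit rows $\theta_j^\top$ and weights $w_j\ge0$ such that, with $U=\operatorname{diag}(w)\Theta$ and $G=A_I\Theta$,
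\begin{equation}
A_I=GU^\top,\qquad \sum_jw_j\theta_j\theta_j^\top=\mathrm{Id},\qquad \sum_jw_j=k.
\label{eq:lewis}
\end{equation}
For all positive numbers $\gamma_j$,
\begin{equation}
\det\Bigl(\sum_jw_j\gamma_j\theta_j\theta_j^\top\Bigr)\ge\prod_j\gamma_j^{w_j}.
\label{eq:ball}
\end{equation}
\end{lemma}
\begin{proof}
Take any maximizer and define $U^\top=G^{-1}A_I$, with columns $u_j$. Then $U^\top\Theta=\mathrm{Id}$. Replacing $\theta_j$ by $\theta_j+\delta$ multiplies the determinant by $1+\langle u_j,\delta\rangle$. So $\theta_j$ maximizes $\langle u_j,\cdot\rangle$ on the unit ball, and $u_j=w_j\theta_j$ with $w_j=|u_j|$. If $u_j=0$, column $j$ of $A_I$ vanishes and $\theta_j$ may be replaced by any unit vector. This gives the first two identities in \eqref{eq:lewis}, and the trace gives the third.

Let $z_1,\ldots,z_k$ be an orthonormal eigenbasis of the matrix in \eqref{eq:ball}. The eigenvalue at $z_a$ is the average of the $\gamma_j$ with weights $w_j\langle\theta_j,z_a\rangle^2$. Its logarithm is therefore at least $\sum_jw_j\langle\theta_j,z_a\rangle^2\log\gamma_j$. Sum over $a$.
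\end{proof}

For a row vector $g$ supported on $\{j:w_j>0\}$, put $\|g\|_w^2=\sum_jg_j^2/w_j$. The notation $\|g\|_w$ always includes this support condition. By \eqref{eq:lewis}, $\|yU^\top\|_w=|y|$ for every row vector $y\in\R^k$. Define
\[
\lambda(\beta)=(1+\beta^2)^{1/2}(1+\beta^{-2})^{\beta^2/2},\qquad\beta>0.
\]
Then $\lambda(1)=2$, and $\log(1+x)\le\sqrt x$ gives $\lambda(\beta)\le e^\beta$. The following lemma is the main step.

\begin{lemma}[Insertion]
\label{lem:insert}
Let $I$ be $(s,t)$-stable, with $U$ and $w$ as in Lemma~\ref{lem:lewis}. For every $\beta>0$, every row of $A$ can be written as
\begin{equation}
a_i=y_iU^\top+f_i+g_i,\qquad \|f_i\|_1+\beta\|g_i\|_w\le\lambda(\beta)\,t.
\label{eq:split}
\end{equation}
\end{lemma}
\begin{proof}
For $i\in I$, take $f_i=g_i=0$. Let $i\notin I$. The set
\[
\mathcal K=\{yU^\top+f+g:\ y\in\R^k,\ \|f\|_1+\beta\|g\|_w\le1\}
\]
is the sum of a subspace and a compact symmetric convex set, so it is closed. Its polar consists of the vectors $\xi\in\R^N$ with
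\begin{equation}
U^\top\xi=0,\qquad \max_j|\xi_j|\le1,\qquad \sum_jw_j\xi_j^2\le\beta^2.
\label{eq:polar}
\end{equation}
By the bipolar theorem, it suffices to show $|a_i\xi|\le\lambda(\beta)t$ for all such $\xi$.

We use $\xi$ as a new value coordinate and shrink the old values to make room for it. Put $\alpha=(1+\beta^2)^{-1/2}$ and $\gamma_j=(1-\alpha^2\xi_j^2)^{1/2}$. The matrix $\Theta'$ with rows $(\gamma_j\theta_j^\top,\alpha\xi_j)$ is bounded. Since $U^\top\xi=0$,
\[
A_{I\cup\{i\}}\Theta'=
\begin{pmatrix}G\sum_jw_j\gamma_j\theta_j\theta_j^\top&0\\ \ast&\alpha\,a_i\xi\end{pmatrix}.
\]
Bernoulli's inequality gives $\gamma_j\ge(1-\alpha^2)^{\xi_j^2/2}$. By \eqref{eq:stable}, \eqref{eq:ball}, and \eqref{eq:polar},
\[
t\,D(I)\ge D(I\cup\{i\})\ge D(I)\,(1-\alpha^2)^{\beta^2/2}\,\alpha\,|a_i\xi|
=D(I)\,\frac{|a_i\xi|}{\lambda(\beta)}.\qedhere
\]
\end{proof}

The weights $w$ are the same for all rows, so one sample serves every query. Draw $j_1,\ldots,j_\ell$ independently with probabilities $w_j/k$, and let
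\[
\Omega=\frac k\ell\sum_{a=1}^\ell\frac{e_{j_a}e_{j_a}^\top}{w_{j_a}}.
\]
For every bounded $V$,
\begin{equation}
\E\,|g(\mathrm{Id}-\Omega)V|^2\le\frac k\ell\,\|g\|_w^2,\qquad
\E\,|f(\mathrm{Id}-\Omega)V|\le2\|f\|_1.
\label{eq:sample}
\end{equation}
For the first bound, $g\Omega V$ is the average of $\ell$ independent vectors with mean $gV$ and second moment at most $k\|g\|_w^2$. The second holds for every $f$ because $\E\,\Omega_{jj}\le1$.

\begin{proof}[Proof of the rank bounds in Theorem~\ref{thm:main}]
\emph{Upper bound.} Let $I$ be $(s,t)$-stable with $k=|I|$. Take $\ell=\lceil k/\beta^2\rceil$, and let $B$ have rows $y_iU^\top+g_i\Omega$. Its rank is at most $k+\ell$. Its error in row $i$ is $f_iV+g_i(\mathrm{Id}-\Omega)V$, whose mean norm is at most $\|f_i\|_1+\beta\|g_i\|_w$. Hence
\begin{equation}
\bar r_{\lambda(\beta)t}(A)\le k+\lceil k/\beta^2\rceil.
\label{eq:rankup}
\end{equation}
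Take $s=t$, so that $k\le\nu_t$ by Lemma~\ref{lem:delete}. The choices $\beta=1$ and $\beta=\eta$ give the upper bounds in \eqref{eq:main} and \eqref{eq:fine}.

\emph{Lower bound.} Let $V$ be bounded with $t$-separated outputs $(o_i)_{i\in I}$, where now $k=|I|=\nu_t$. Let $F$ be their span. The dual basis $(o_i^*)$ of $F$ satisfies $|o_i^*|\le1/t$. Given $B$ of rank at most $r$, let $\Pi$ be the orthogonal projection onto the subspace of $F$ orthogonal to all rows of $BV$. Then
\[
k-r\le\tr\Pi=\sum_{i\in I}\langle o_i^*,\Pi o_i\rangle
=\sum_{i\in I}\langle o_i^*,\Pi(o_i-b_iV)\rangle
\le\frac1t\sum_{i\in I}|o_i-b_iV|.
\]
Taking expectations over $B$ gives
\begin{equation}
\bar r_\eps(A)\ge(1-\eps/t)\,\nu_t(A).
\label{eq:ranklow}
\end{equation}
Take $t=2\eps$ or $t=(1+\eta)\eps$.
\end{proof}

\section{A subset of the keys is an optimal cache}
\label{sec:cache}
The coefficients $y_i$ above depend on the whole row $a_i$, and hence on all the keys. We now recover them from $4k$ columns by weighted least squares. The columns come from a randomized form of the lower-barrier method of~\cite{bss}, proved in Appendix~\ref{app:barrier}.

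\begin{lemma}[Random sparse frame]
\label{lem:frame}
Under \eqref{eq:lewis}, there are random weights $\omega_j\ge0$, at most $4k$ of them nonzero, such that $\E\,\omega_j\le4w_j$ and always $H:=\sum_j\omega_j\theta_j\theta_j^\top\succeq\mathrm{Id}$.
\end{lemma}

\begin{proof}[Proof of the cache bounds in Theorem~\ref{thm:main}]
The lower bound follows from $\bar r_\eps\le c_\eps$. For the upper bound, let $I$ be $(s,t)$-stable with $k=|I|$. Let $L\in\R^{N\times k}$ have row $j$ equal to $(\omega_j/w_j)\theta_j^\top H^{-1}$ when $\omega_j>0$, and zero otherwise. Then $U^\top L=\mathrm{Id}$.

Since $H\succeq\mathrm{Id}$, we have $|fL|\le\sum_j\omega_j|f_j|/w_j$. Also, $y=gL$ minimizes $\sum_j\omega_j(g_j/w_j-y\theta_j)^2$, so $|y|^2\le yHy^\top\le\sum_j\omega_jg_j^2/w_j^2$. Therefore
\begin{equation}
\E\,|fL|\le4\|f\|_1,\qquad \E\,|gL|\le2\|g\|_w.
\label{eq:regress}
\end{equation}
Draw $\Omega$ independently of $L$, with $\ell=16k$, and put
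\begin{equation}
M=\Omega+LU^\top(\mathrm{Id}-\Omega).
\label{eq:M}
\end{equation}
This matrix has at most $20k$ nonzero rows, and $\mathrm{Id}-M=(\mathrm{Id}-LU^\top)(\mathrm{Id}-\Omega)$. Apply Lemma~\ref{lem:insert} with $\beta=1/4$. The factor $\mathrm{Id}-LU^\top$ annihilates $y_iU^\top$, so
\[
a_i(\mathrm{Id}-LU^\top)=f_i+g_i',\qquad g_i'=g_i-(f_i+g_i)LU^\top.
\]
By \eqref{eq:regress}, $\E\|g_i'\|_w\le4\|f_i\|_1+3\|g_i\|_w$. Applying \eqref{eq:sample} conditionally on $L$ gives
\[
\E\,|a_i(\mathrm{Id}-M)V|\le2\|f_i\|_1+\tfrac14\E\|g_i'\|_w
\le3\bigl(\|f_i\|_1+\tfrac14\|g_i\|_w\bigr)\le3e^{1/4}t<4t.
\]
Thus $c_{4t}(A)\le20k$. Take $s=t=\eps/4$ and use Lemma~\ref{lem:delete}.
\end{proof}

The entries of $A$ still contain the softmax denominators, which involve the discarded keys. The same matrix $M$ estimates them. Suppose $A_{ij}=K_{ij}/\sum_{j'}K_{ij'}$, where $K_{ij}=e^{\langle\mathsf q_i,\mathsf k_j\rangle}$, or zero if the entry is masked. Let $S$ index the nonzero rows of $M$. For $j\in S$, store the key $\mathsf k_j$, the value $\tilde v_j=(MV)_j$, the scalar $\tilde z_j=(M\one)_j$, and the position $j$ if there is a mask. Answer query $i$ by
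\begin{equation}
\hat o_i=\frac{P_i}{\max\{Q_i,|P_i|\}},\qquad
P_i=\sum_{j\in S}K_{ij}\tilde v_j,\qquad Q_i=\sum_{j\in S}K_{ij}\tilde z_j,
\label{eq:decode}
\end{equation}
with $0/0=0$. This is attention over $|S|$ tokens with signed weights, clipped to the unit ball.

\begin{corollary}[Instance-optimal cache]
\label{cor:cache}
Every attention matrix has a cache of the form \eqref{eq:decode} with at most $20\nu_t(A)$ tokens and mean error at most $12t$. In particular:
\begin{enumerate}[label=(\alph*),leftmargin=1.8em]
\item If some fixed or random matrix of rank $r$ has error $\eps$, then $40r$ tokens give error $24\eps$.
\item If some encoding of $h$-dimensional values in $b$ bits has error $\eps$, even with all keys supplied to its decoder for free, then $20b/h$ tokens give error $72\eps$.
\end{enumerate}
\end{corollary}
\begin{proof}
Dividing $P_i$ and $Q_i$ by the true denominator gives $o_i+\delta$ and $1+\delta'$. Both $\E|\delta|$ and $\E|\delta'|$ are at most $4t$, because $\one$ is a bounded value matrix. Put $\mu=\max\{1+\delta',|o_i+\delta|\}$. Since $|o_i|\le1$, we have $|\mu-1|\le|\delta|+|\delta'|$. Also $|\hat o_i|\le1$ and $\mu\hat o_i=o_i+\delta$. Hence $|\hat o_i-o_i|\le2|\delta|+|\delta'|$. For (a), use $\nu_{2\eps}\le2r$. For (b), use $\nu_{6\eps}\le b/h$, which is proved in the next section.
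\end{proof}

By (a), every upper bound on $r_\eps(A)$, including the interaction profile of~\cite{sui}, also bounds the number of keys that need to be kept.

\section{No encoding does better}
\label{sec:bits}
The determinant that certifies rank also certifies information. The values $\Theta$ have dimension $k$, which may be much larger than $h$. We convert them into random scalar values with Barthe's transport map~\cite{barthe}.

\begin{lemma}[Volume costs bits]
\label{lem:bits}
If $D(I)>0$, then $b_{\eps,h}(A)\ge h\log_2\bigl(D(I)/(e\eps)^{|I|}\bigr)$.
\end{lemma}
\begin{proof}
Assume $k=|I|\ge1$, and use the notation of Lemma~\ref{lem:lewis}. Let $\varphi_k$ be the standard Gaussian density on $\R^k$, and put $\psi(x)=2\int_0^x\varphi_1\in(-1,1)$. For a standard Gaussian $\zeta\in\R^k$, define scalar values $v_j=\psi(\langle\theta_j,\zeta\rangle)$ and
\[
T(\zeta)=U^\top v=\sum_jw_j\psi(\langle\theta_j,\zeta\rangle)\theta_j.
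\]
The Jacobian of $T$ is $\sum_j2w_j\varphi_1(\langle\theta_j,\zeta\rangle)\theta_j\theta_j^\top$. It is positive definite everywhere, so $T$ is injective. By \eqref{eq:ball} and \eqref{eq:lewis}, its determinant is at least $2^k\varphi_k(\zeta)$. Hence $T(\zeta)$ has density at most $2^{-k}$.

Let the columns of $V$ be $h$ independent copies of $v/\sqrt h$. Then $V$ is bounded. Since $A_I=GU^\top$, the output matrix $O=A_IV$ has density at most
\[
p=\bigl((\sqrt h/2)^k/D(I)\bigr)^h.
\]
A $b$-bit scheme gives an estimate $\hat O$ with $\E\|O-\hat O\|_1\le k\sqrt h\,\eps$. Given the seed, $\hat O$ takes at most $2^b$ values. Put $\gamma=\sqrt h/\eps$. Jensen's inequality, followed by a sum over these values, gives
\[
e^{-kh}\le\E\,e^{-\gamma\|O-\hat O\|_1}\le2^b\,p\,(2/\gamma)^{kh}
=2^b\bigl(\eps^k/D(I)\bigr)^h.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the memory bounds in Theorem~\ref{thm:main}]
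Put $\mathcal V(t)=\max_I\log_2(D(I)/t^{|I|})\ge0$. Lemma~\ref{lem:bits} gives $b_{\eps,h}\ge h\mathcal V(3\eps)$. A $6\eps$-separated family of $k$ outputs has $D(I)\ge(6\eps)^k$. Hence $\mathcal V(3\eps)\ge\nu_{6\eps}$.

For the sum over scales, let $k_t$ be the size of a set attaining $\mathcal V(t)$. Evaluating the same set at $t/2$ gives $\mathcal V(t/2)\ge\mathcal V(t)+k_t$. The set is $(t,t)$-stable, so \eqref{eq:ranklow} and \eqref{eq:rankup} give
\begin{equation}
\tfrac12\nu_{4t}\le\bar r_{2t}\le2k_t.
\label{eq:kt}
\end{equation}
Summing over $t=6\eps,12\eps,24\eps,\ldots$ yields $\mathcal V(3\eps)\ge\frac14\Sigma_{24\eps}$. Appendix~\ref{app:encoder} constructs the matching encoder.
\end{proof}

\section{Directly computing matched certificates}
\label{sec:algorithm}
The constructions need a stable set, and a stable set can be found without global optimization.

\begin{proposition}[Local search]
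\label{prop:search}
Let $A$ be row-stochastic and $0<s<t\le1$. Starting from $I=\emptyset$, insert or delete any row that violates \eqref{eq:stable}. After at most $2N\log(1/s)/\log(t/s)$ moves, the set is $(s,t)$-stable. Its size $k$ satisfies $k\le\nu_s(A)$ and
\[
\bar r_{s/2}(A)\ge k/2,\qquad b_{s/6,h}(A)\ge hk,\qquad
\bar r_{2t}(A)\le2k,\qquad c_{4t}(A)\le20k.
\]
\end{proposition}
\begin{proof}
Each move keeps $D(I)>0$ and increases $\log D(I)-|I|\log\sqrt{st}$ by more than $\frac12\log(t/s)$. This potential starts at zero. It never exceeds $N\log(1/s)$, since $D(I)\le1$ and $|I|\le N$. The inequalities follow from Lemma~\ref{lem:delete}, the lower bounds of Theorem~\ref{thm:main}, and the constructions \eqref{eq:rankup} and \eqref{eq:M}.
\end{proof}

A move requires at most $m$ new evaluations of $D$. If $A_I$ has dependent rows, then $D(I)=0$. Otherwise let $x_j$ be its nonzero columns. By \eqref{eq:lewis},
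\[
D(I)^2=\det\Bigl(\sum_j\frac{x_jx_j^\top}{w_j}\Bigr),\qquad
w_j^2=x_j^\top\Bigl(\sum_{j'}\frac{x_{j'}x_{j'}^\top}{w_{j'}}\Bigr)^{-1}x_j.
\]
The second equation says that the $w_j$ are the $\ell_1$ Lewis weights. Cohen and Peng~\cite{cohenpeng} show that iterating it converges to the unique solution, and that each step at least halves the maximum error in $\log w_j$. Once the weights are known, drawing $M$ in \eqref{eq:M} uses only linear algebra. Counting real arithmetic operations, and up to this geometrically small numerical error, the cache and its lower witness are found in time polynomial in $m$, $N$, $\log(1/s)$, and $1/\log(t/s)$.

The lower witness is the explicit pair $(I,\Theta)$. One checks it by inverting the $k\times k$ matrix $A_I\Theta$ and verifying that each column of the inverse has norm at most $1/s$.

\section{Discussion and limitations}
Theorem~\ref{thm:main} determines the randomized costs. It does not determine the deterministic rank $r_\eps(A)$. For that quantity it gives only the lower certificate \eqref{eq:ranklow}, and Proposition~\ref{prop:gaps} shows that the remaining gap is real.

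An instance consists of the keys and the permitted queries, and the guarantee is worst-case over bounded Euclidean values. A model whose values have special structure may compress further. The error in \eqref{eq:mean} is controlled one query at a time. Simultaneous accuracy costs a logarithmic factor (Appendix~\ref{app:variants}).

The comparisons with cache size and memory lose constant factors in the tolerance. We have not optimized these constants, and they are too large to be informative at tolerances such as $1/4$. The rank bound \eqref{eq:fine} has no such restriction.

The search reads all of $A$, so it compresses a given context and does not speed up the first attention computation. For an infinite query set it needs a procedure that finds a violating query. We make no claim about one-pass compression when future keys are unknown, and we report no experiments.

\section{Related work}
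The output-preserving viewpoint and the use of paired certificates come from Sui, Zhang, and Tang~\cite{sui}. For unit keys and queries of norm at most $\rho$ in $\R^d$, Liberty, Andoni, and Kleiner~\cite{liberty} obtain coresets of size $O(\sqrt d\,e^{\rho+o(\rho)}/\eps)$ and a nearly matching worst-case lower bound; see also~\cite{cohen}. Chen et al.~\cite{streaming} study worst-case streaming space. These results offer features that ours do not, such as unweighted subsets or one-pass operation. Their lower bounds use specially chosen keys, whereas ours holds for the keys at hand.

Low-rank thinning~\cite{thinning} gives data-dependent upper bounds. Closest in aim is the work of Haverbeck et al.~\cite{risk}, who characterize a minimax risk for sparse cache approximation under a query distribution through a data-dependent complexity measure. We are not aware of an earlier bound that is tight for every attention matrix against arbitrary encodings.

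The form of our estimator has precedents. Subtracting an exactly computable part and sampling the rest is the classical method of control variates, applied to attention in~\cite{eva}. Scatterbrain~\cite{scatterbrain} combines sparse and low-rank terms. WildCat~\cite{wildcat} and attention matching~\cite{matching} retain keys and recompute values. The new point is that one choice of subspace and sampling weights makes such a scheme optimal on every instance.

Randomized approximation numbers were studied by Math\'e~\cite{mathe} and Heinrich~\cite{heinrich}. Volume maximization is a standard device in matrix approximation~\cite{maxvol}. Determinants and coordinate projections give instancewise bounds, up to logarithmic factors, for private linear queries~\cite{ntz} and for covering convex bodies by cubes~\cite{rv}. Randomized barrier constructions like Lemma~\ref{lem:frame} appear in~\cite{chenprice,chkifa}. Lemma~\ref{lem:insert} is the step that links the determinant to sampling without a logarithmic loss.

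\section{Conclusion}
The compressibility of an attention head is determined by how many of its outputs can be made robustly independent. Up to absolute constants in size and tolerance, this count is the randomized rank and the number of keys to retain, and its sum over scales is the memory per value coordinate. One local search produces both a compressed head and a proof that no method can do substantially better.

\appendix
\section*{Appendix roadmap}
Appendix~\ref{app:barrier} proves the sparse frame lemma. Appendix~\ref{app:encoder} gives the encoder that completes Theorem~\ref{thm:main}. Appendix~\ref{app:variants} treats other error guarantees and causal recurrences. Appendix~\ref{app:gaps} proves the two obstructions.

\section{The random sparse frame}
\label{app:barrier}
\begin{proof}[Proof of Lemma~\ref{lem:frame}]
We maintain a symmetric matrix $X$ and a barrier $x$ with $X\succ x\,\mathrm{Id}$ and $\tr(X-x\,\mathrm{Id})^{-1}=1$. Initially $X=0$ and $x=-k$.

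Let $\mu_a\ge1$ be the eigenvalues of $X-x\,\mathrm{Id}$. Put
\[
\mu_a'=\mu_a-\tfrac12,\qquad R=\bigl(X-(x+\tfrac12)\mathrm{Id}\bigr)^{-1},\qquad
p=\sum_a\frac1{\mu_a\mu_a'}.
\]
Then $\tr R=1+p/2$. Cauchy--Schwarz and $\sum_a1/\mu_a=1$ give
\[
\tr R^2=p+\frac12\sum_a\frac1{\mu_a(\mu_a')^2}\ge p+\frac{p^2}2.
\]
Define $\sigma_j=(2/p)\,\theta_j^\top R^2\theta_j-\theta_j^\top R\theta_j$. By \eqref{eq:lewis}, $\sum_jw_j\sigma_j\ge(2+p)-(1+p/2)\ge1$.

Choose $j$ with probability proportional to $w_j\max\{\sigma_j,0\}$. Add $\sigma_j^{-1}\theta_j\theta_j^\top$ to $X$, and increase $x$ by $1/2$. The matrix stays above the barrier. By the Sherman--Morrison formula, the new trace is
\[
\tr R-\frac{\theta_j^\top R^2\theta_j}{\sigma_j+\theta_j^\top R\theta_j}=1+\frac p2-\frac p2=1.
\]
The normalizing constant of the choice is at least one, so the expected weight added to each index $j$ is at most $w_j$. After $4k$ steps, $x=k$. Let $\omega_j$ be the total weight added to $j$, divided by $k$.
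\end{proof}

\section{An encoder with optimal memory}
\label{app:encoder}
We prove $b_{5t,h}(A)\le10h\,\Sigma_t(A)$.

\paragraph{Decomposition.}
Take a $(t,t)$-stable set, of size $k\le\nu_t$, and apply Lemma~\ref{lem:insert} with $\beta=1$. Put $\bar y_i=a_i\Theta$. Since $U^\top\Theta=\mathrm{Id}$,
\[
a_i=\bar y_iU^\top+f_i+\bar g_i,\qquad
\bar g_i=(g_i-g_i\Theta U^\top)-f_i\Theta U^\top.
\]
The map $g\mapsto g\Theta U^\top$ is the orthogonal projection onto the row space of $U^\top$ in the norm $\|\cdot\|_w$. Also $\|f_i\Theta U^\top\|_w=|f_i\Theta|\le\|f_i\|_1$. Thus $\|f_i\|_1\le2t$ and $\|\bar g_i\|_w\le\|g_i\|_w+\|f_i\|_1\le2t$.

\paragraph{Scales.}
We build subspaces $\R^k=F_0\supseteq F_1\supseteq\cdots$ with $\dim F_l\le\nu_{2^lt}$. The projections of the $\bar y_i$ onto $F_{l-1}$ are the outputs of bounded values, namely the projections of the $\theta_j$. Lemma~\ref{lem:fixed} gives a subspace $F_l\subseteq F_{l-1}$ of the required dimension within distance $2^lt$ of all of them. Let $E_l$ be the orthogonal complement of $F_l$ in $F_{l-1}$. Then $\R^k=\bigoplus_{l\ge1}E_l$, and the component of each $\bar y_i$ in $E_l$ has norm at most $2^lt$. Use an orthonormal basis adapted to this decomposition.

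\paragraph{Message.}
Put $Z=U^\top V\in\R^{k\times h}$. The matrix $\operatorname{diag}(w)^{1/2}\Theta$ has orthonormal columns, so $\|Z\|_F^2\le\sum_jw_j|v_j|^2\le k$. Use the seed to draw $j_1,\ldots,j_k$ independently with probabilities $w_j/k$. Round the following numbers independently and without bias to one of the two neighboring grid points:
\begin{itemize}[leftmargin=1.5em]
\item each entry of $\sqrt h\,v_{j_a}$, to the grid $\mathbb Z$;
\item each entry of $\sqrt h\,Z$ in a row belonging to $E_l$, to the grid $4^{-l}\mathbb Z$.
\end{itemize}
There are $n=2kh$ numbers, and their squares sum to at most $n$. After rounding, their absolute values sum to at most $2n$. Write each one with a sign bit, the integer part of its absolute value in unary, a terminator, and its fractional bits. The total length is at most
\[
4n+h\sum_{l\ge1}2l\dim E_l=8kh+2h\sum_{l\ge0}\dim F_l\le10h\,\Sigma_t.
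\]

\paragraph{Error.}
Let $\hat Z$ and $\hat v_a$ be the rounded quantities divided by $\sqrt h$. Decode
\[
\hat o_i=\bar y_i\hat Z+\sum_{a=1}^k\frac{\bar g_{i,j_a}}{w_{j_a}}\hat v_a.
\]
Rounding to a grid of spacing $\delta$ has variance at most $\delta^2/4$. Hence
\[
\E\,|\bar y_i(\hat Z-Z)|^2\le\sum_{l\ge1}4^lt^2\cdot\frac{16^{-l}}4=\frac{t^2}{12}.
\]
Likewise $\E\bigl[|\hat v_a|^2\mid j_a\bigr]\le5/4$. The sampled term is therefore an unbiased estimate of $\bar g_iV$ with variance at most $\frac54\|\bar g_i\|_w^2\le5t^2$. The omitted term $f_iV$ has norm at most $2t$. The mean error is at most $(12^{-1/2}+\sqrt5+2)t<5t$. \qed

\section{Other guarantees and causal recurrences}
\label{app:variants}

\subsection{Constant success probability}
The single-scale memory lower bound survives under a weaker requirement than \eqref{eq:mean}.

\begin{proposition}
Suppose a $b$-bit scheme has $\Pr(|\hat o_i-a_iV|\le\eps)\ge2/3$ for every $i$ and every bounded $V\in\R^{N\times h}$. Then $b\ge\frac h4\nu_{4096\eps}(A)$.
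\end{proposition}
\begin{proof}
Put $t=1024\eps$, and let $I$ attain $\mathcal V(t)$. By \eqref{eq:kt}, $k=|I|\ge\nu_{4t}/4$. Assume $k\ge1$, and draw $V$ as in Lemma~\ref{lem:bits}. The vector $T(\zeta)$ has norm at most $\sqrt k$ and density at most $2^{-k}$. Its density is therefore at most $(\pi e/2)^{k/2}\varphi_k$.

If the $h$ copies of $T(\zeta)$ were standard Gaussian, then by Lemma~\ref{lem:delete} any $j$ rows of $O$ would have joint density at most $(h/(2\pi t^2))^{jh/2}$. An $\eps$-ball in $\R^h$ has volume at most $(2\pi e\eps^2/h)^{h/2}$. So under the true law, a fixed estimate is $\eps$-accurate on a fixed set of $j\ge k/2$ rows with probability at most
\[
(\pi e/2)^{kh/2}(\sqrt e\,\eps/t)^{jh}\le12^{-kh}.
\]
The scheme is accurate on at least half of the rows in $I$ with probability at least $1/3$. A union bound over messages and row sets gives $1/3\le2^{b+k}12^{-kh}$. Hence $b\ge kh$.
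\end{proof}

\subsection{All queries simultaneously}
Run $\lceil18\log(m/\delta)\rceil$ independent copies of a scheme with mean error $\eps$. On a given row, each copy is within $3\eps$ with probability at least $2/3$. By Hoeffding's inequality, with probability at least $1-\delta$ every row has a strict majority of such copies. Return an estimate that lies within $6\eps$ of a strict majority of the estimates. One exists, and its error is at most $9\eps$.

For an unmasked head with keys in the unit ball and all queries of norm at most $\rho$ in $\R^d$, first round the query to an $\eps$-net of size $(1+2\rho/\eps)^d$. This changes each logit by at most $\eps$, and hence each output by $O(\eps)$. The overhead in size becomes $O(d\log(2+\rho/\eps)+\log(1/\delta))$.

\subsection{Causal recurrences}
Theorem~\ref{thm:main} applies to a causally masked matrix as it stands. It also controls the state of a procedure that knows $A$, reads the values in order, and emits output $i$ just after reading $v_i$.

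\begin{corollary}
Let $A\in\R^{N\times N}$ be lower triangular, with $N\ge2$. Put $\ell=\lceil\log_2N\rceil$ and $\nu_t^{\rm cut}=\max_\tau\nu_t(A_{>\tau,\le\tau})$. Every such procedure with mean error $\eps$ needs $h\,\nu^{\rm cut}_{6\eps}$ bits of state. A random time-varying linear recurrence holding $2\ell\,\nu^{\rm cut}_\eps$ vectors in $\R^h$ achieves mean error $2\ell\eps$.
\end{corollary}
\begin{proof}
Set the values after time $\tau$ to zero. The state at time $\tau$ is then an encoding for $A_{>\tau,\le\tau}$, and the lower bound follows from Theorem~\ref{thm:main}.

For the upper bound, partition the strict lower triangle into blocks whose columns and rows are the left and right halves of a dyadic interval. Each block is a submatrix of a cut. It therefore has a random approximant of rank at most $2\nu^{\rm cut}_\eps$ and mean error at most $2\eps$. Each row meets at most $\ell$ blocks. Keep one register for each dyadic level. It accumulates the right factor times the values during a left half, is read through the left factor during the right half, and is then cleared. Apply the diagonal exactly.
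\end{proof}

\section{Obstruction constructions}
\label{app:gaps}
\begin{proof}[Proof of Proposition~\ref{prop:gaps}]
(a) For a sign matrix $S\in\{\pm1\}^{n\times n}$, put
\[
A=\frac1{2n}\bigl[\,\one\one^\top+S/2,\ \ \one\one^\top-S/2\,\bigr].
\]
Uniform importance sampling of 80 columns has mean squared error at most $(2n/80)\sum_jA_{ij}^2=1/64$. Hence $c_{1/8}(A)\le80$.

Let $r=\lfloor n/200\rfloor$. Suppose $B=[B',B'']$ has rank at most $r$ and row error at most $1/8$. Then $C=2n(B'-B'')$ has rank at most $r$ and $\|S-C\|_1\le n^2/4$. So $S$ differs from the sign pattern of $C$ in at most $n^2/4$ entries.

Warren's bound, in the form that allows zeros~\cite{warren,alon}, states that $u$ real polynomials of degree at most $q$ in $z\le u$ variables have at most $(8equ/z)^z$ sign patterns. The entries of $C$ are quadratic in $2nr$ variables. They therefore have at most $(8en/r)^{2nr}\le2^{0.13n^2}$ patterns. Each pattern is within $n^2/4$ entries of at most $2^{0.82n^2}$ sign matrices. Some $S$ is not covered, and it has $r_{1/8}(A)>r$.

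(b) Let $a$ be the uniform row. The matrix $M=e_1\one^\top$ has one nonzero row and satisfies $aM=a$. Now let $M$ be a random diagonal matrix with at most $c$ nonzero entries and mean error $\eps$. The values $V=\one$ give $\E\|aM\|_1\ge1-\eps$. The values $V=\mathrm{Id}$ give $\E|aM|\le\eps+N^{-1/2}\le2\eps$. The claim follows from $\|aM\|_1\le\sqrt c\,|aM|$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{alon} N. Alon. Tools from higher algebra. In \emph{Handbook of Combinatorics}. Elsevier, 1995.
\bibitem{ball} K. Ball. Shadows of convex bodies. \emph{Transactions of the AMS}, 327, 1991.
\bibitem{barthe} F. Barthe. On a reverse form of the Brascamp--Lieb inequality. \emph{Inventiones Mathematicae}, 134, 1998.
\bibitem{bss} J. Batson, D. A. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. \emph{SIAM Journal on Computing}, 41, 2012.
\bibitem{thinning} A. M. Carrell, A. Gong, A. Shetty, R. Dwivedi, and L. Mackey. Low-rank thinning. \emph{ICML}, 2025.
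\bibitem{scatterbrain} B. Chen, T. Dao, E. Winsor, Z. Song, A. Rudra, and C. R\'e. Scatterbrain: Unifying sparse and low-rank attention approximation. \emph{NeurIPS}, 2021.
\bibitem{streaming} J. Y. Chen, Y. Feng, P. Indyk, M. Kapralov, E. Kochetkova, and B. Prokhorov. Towards tight bounds for streaming attention. arXiv:2606.07205, 2026.
\bibitem{chenprice} X. Chen and E. Price. Active regression via linear-sample sparsification. \emph{COLT}, 2019.
\bibitem{chkifa} A. Chkifa and M. Dolbeault. Randomized least-squares with minimal oversampling and interpolation in general spaces. \emph{SIAM Journal on Numerical Analysis}, 62, 2024.
\bibitem{performer} K. Choromanski et al. Rethinking attention with Performers. \emph{ICLR}, 2021.
\bibitem{cohenpeng} M. B. Cohen and R. Peng. $\ell_p$ row sampling by Lewis weights. \emph{STOC}, 2015.
\bibitem{cohen} O. I. Cohen. Query-oblivious coresets for softmax attention: Improved bounds and efficient constructions. arXiv:2609.06327, 2026.
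\bibitem{maxvol} S. A. Goreinov and E. E. Tyrtyshnikov. The maximal-volume concept in approximation by low-rank matrices. \emph{Contemporary Mathematics}, 280, 2001.
\bibitem{risk} L. Haverbeck, C. Amo Alonso, A. F. Posada-Moreno, S. Trimpe, and M. Pavone. The risk of KV cache compression. arXiv:2607.01520, 2026.
\bibitem{heinrich} S. Heinrich. Lower bounds for the complexity of Monte Carlo function approximation. \emph{Journal of Complexity}, 8, 1992.
\bibitem{lewis} D. R. Lewis. Finite dimensional subspaces of $L_p$. \emph{Studia Mathematica}, 63, 1978.
\bibitem{liberty} E. Liberty, A. Andoni, and E. Kleiner. Nearly optimal attention coresets. arXiv:2605.05602, 2026.
\bibitem{mathe} P. Math\'e. Random approximation of Sobolev embeddings. \emph{Journal of Complexity}, 7, 1991.
\bibitem{ntz} A. Nikolov, K. Talwar, and L. Zhang. The geometry of differential privacy: The sparse and approximate cases. \emph{STOC}, 2013.
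\bibitem{rv} M. Rudelson and R. Vershynin. Combinatorics of random processes and sections of convex bodies. \emph{Annals of Mathematics}, 164, 2006.
\bibitem{wildcat} T. Schr\"oder and L. Mackey. WildCat: Near-linear attention in theory and practice. Preprint, 2026.
\bibitem{sui} Y. Sui, J. Zhang, and Y. Tang. Intrinsic interaction geometry controls the low-rank complexity of softmax attention. arXiv:2608.28150, 2026.
\bibitem{linformer} S. Wang, B. Z. Li, M. Khabsa, H. Fang, and H. Ma. Linformer: Self-attention with linear complexity. arXiv:2006.04768, 2020.
\bibitem{warren} H. E. Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Transactions of the AMS}, 133, 1968.
\bibitem{eva} L. Zheng, J. Yuan, C. Wang, and L. Kong. Efficient attention via control variates. \emph{ICLR}, 2023.
\bibitem{matching} A. Zweiger, X. Fu, H. Guo, and Y. Kim. Fast KV compaction via attention matching. Preprint, 2026.
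\end{thebibliography}
\end{document}
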